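# The Convergence Rate of Every Data Order for Non-Convex Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of SGD depends on the order in which it reads the data. Existing analyses of arbitrary orders give only upper bounds, so they cannot tell whether one order is better than another. We determine the worst-case rate of every data order, deterministic or random, on non-convex smooth finite sums, up to a logarithmic factor. With the best constant stepsize, the rate is governed by one quantity, the *critical correlation time* of the order. Its definition involves only moving averages of slowly varying vectors.

We then optimize over all orders on $n$ data points. No order has complexity $\mathcal O(1/\epsilon+\sqrt n\,\sigma/\epsilon^{3/2})$. Koloskova, Doikov, Stich and Jaggi had asked whether random reshuffling does. However, one explicit order is never worse than independent sampling, up to logarithms, and has complexity $\tilde{\mathcal O}(1/\epsilon+\min\{\sigma^2/\epsilon^2,\ n^{3/2}\sigma/\epsilon^{3/2}\})$. The factor $n^{3/2}$ is optimal.

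## 1 Introduction

Consider a finite sum of smooth, possibly non-convex functions,
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),$$
and the method
$$x_{t+1}=x_t-\gamma\nabla f_{i_t}(x_t).\tag{1}$$
The law of the sequence $(i_t)$ is the *data order*. It may be independent sampling, a shuffle, a random walk, or the output of a data loader. We ask how fast (1) converges for a given order.

Koloskova et al. (2024) bounded the rate by the fluctuations of the order over windows of length $\tau\approx1/(L\gamma)$. Let $L$ be the smoothness constant, $F_0$ the initial gap and $\sigma^2$ the gradient variance. For the cyclic order, their theorem gives $LF_0\cdot\mathcal O(1/\epsilon+n\sigma/\epsilon^{3/2})$ iterations. For random reshuffling, the known bound is $LF_0\cdot\mathcal O(n/\epsilon+\sqrt n\sigma/\epsilon^{3/2})$ (Mishchenko et al., 2020). Koloskova et al. asked whether the smaller term of each bound can be had at once.

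Answering such questions for all orders requires a converse. The difficulty is that the iterate depends on the past indices. A non-convex objective can use this dependence to predict future indices and to align its gradient noise with them. We determine how far this effect can go.

Our contributions are the following (see Table 1).

- We define the critical correlation time and prove that it determines the rate of **every** order, for all $n,T,L,F_0,\sigma$ and every confidence level (Theorem 5.1).
- For the lower bound, we turn any slowly varying, history-dependent choice of noise into a single smooth finite sum (Theorem 5.2).
- We find the optimal trade-off, over all orders, between matching SGD at low accuracy and beating it at high accuracy. Shuffling $m$ copies of the dataset together attains it (Theorem 5.4).

| Question | Prior work | This work |
|---|---|---|
| Error of a given order after $T$ steps | upper bounds | $\tilde\Theta(LF_0\min\{1,\tau_\delta/T\})$ |
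| Complexity $\frac a\epsilon+\frac{b\sigma}{\epsilon^{3/2}}$ | $(a,b)=(1,n)$ or $(n,\sqrt n)$ | $\max\{a,b\}=\tilde\Omega(n)$ for every order |
| Best order that is never worse than SGD | $\frac1\epsilon+\frac{\sigma^2}{\epsilon^2}$ | $\frac1\epsilon+\min\{\frac{\sigma^2}{\epsilon^2},\frac{n^{3/2}\sigma}{\epsilon^{3/2}}\}$, with $n^{3/2}$ optimal |

*Table 1. Complexities are in units of $LF_0$, up to logarithmic factors. The critical correlation time $\tau_\delta$ is given in Definition 4.3.*

## 2 Related work

**Arbitrary orderings.** Order-dependent upper bounds were proved by Mohtashami et al. (2022), Lu et al. (2022a), Koloskova et al. (2024) and Li et al. (2025). The third of these is the closest to our work, and we take from it the time scale $1/(L\gamma)$. In stochastic approximation, Wang et al. (1996) give necessary and sufficient conditions on a noise sequence for asymptotic convergence.

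**Guarantees for shuffling.** Lower bounds for shuffling concern convex or Polyak–Łojasiewicz objectives (Safran & Shamir, 2020; Rajput et al., 2022; Cha et al., 2023). They treat a particular scheme or give one bound for all permutations. The survey of Emmanouilidis (2027) records no lower bound specific to random reshuffling in the general smooth non-convex case. For convex components, Liu (2026) showed that random reshuffling is never worse than SGD and keeps its faster asymptotic rate. By Theorem 5.4, without convexity no order has both of these guarantees.

**Techniques.** Our upper bound uses virtual iterates (Mania et al., 2017), with a moving average in place of the restarts of Koloskova et al. (2023; 2024). Storing past samples in the iterate is an idea from lower bounds on generalization (Koren et al., 2022; Schliserman et al., 2025). Drori & Shamir (2020) use a separate coordinate for each step, and make a hard function bounded below without changing the trajectory. Definition 4.3 resembles the critical radius of Bartlett et al. (2005). Appendix C is inspired by the martingale approximation of Maxwell & Woodroofe (2000).

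## 3 The Algorithm

Let $n,T\ge2$. An *order* is any probability law on sequences $(i_t)$ in $[n]$. It does not depend on the functions, which excludes gradient-based rules such as GraB (Lu et al., 2022b). The functions may be chosen knowing the law, but not its realization.

We call $(i_0,\dots,i_{t-1})$ the *history* at time $t$ and write $\mathcal F_t$ for the $\sigma$-field it generates. Following Koloskova et al. (2024), we use a constant stepsize and measure
$$\mathrm{Err}=\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2 .$$

**Example 3.1 (SGD).** The indices are independent and uniform.

**Example 3.2 (Incremental gradient and single shuffle).** One permutation, fixed or random, is repeated.

**Example 3.3 ($m$-fold reshuffling).** Time is split into rounds of length $mn$. Each round is an independent, uniformly random arrangement of $m$ copies of every index. The case $m=1$ is random reshuffling (RR). Such arrangements appear in Mohtashami et al. (2022) for grouped data.

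## 4 Assumptions

**Assumption 4.1.** Every $f_i$ has an $L$-Lipschitz gradient, $f(x_0)-\inf f\le F_0$, and
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2\quad\text{for all }x.$$

We write $\mathcal C(L,F_0,\sigma)$ for the class of such problems, in all finite dimensions. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\Lambda=\ln(nT)$.

### 4.1 Quantifying a data order

For a sequence of vectors $v$, put $\|v\|_T^2=\sum_{t=0}^{T-1}\|v_t\|^2$. For real $\tau\ge1$, the moving average $y=\mathcal A_\tau v$ is defined by
$$y_0=0,\qquad y_{t+1}=\Big(1-\frac1\tau\Big)y_t+\frac1\tau v_t .$$

A *table* $W$ is a list of Euclidean vectors $W(1),\dots,W(n)$ with sum zero. It stands for the deviations $\nabla f_i-\nabla f$ at one point. We set $|W|_2^2=\frac1n\sum_i\|W(i)\|^2$ and $|W|_\infty=\max_i\|W(i)\|$.

**Definition 4.2 (Noise path).** A noise path is a sequence of tables $\Xi_0,\dots,\Xi_{T-1}$, in any finite dimension, such that $\Xi_t$ is a function of the history at time $t$ and $|\Xi_t|_2\le\sigma$. The *movement* and *gain* of a sequence of tables are
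$$K(\Xi)=\sum_{t=1}^{T-1}|\Xi_t-\Xi_{t-1}|_\infty^2,\qquad G_\tau(\Xi)=\big\|\mathcal A_\tau\big(\Xi_t(i_t)\big)_{t}\big\|_T^2 .$$

**Definition 4.3 (Critical correlation time).** Let $\delta\in[0,1)$. A scale $\tau\ge1$ is *exploitable* if some noise path satisfies
$$K(\Xi)\le\frac{LF_0}{\tau}\ \text{ for every index sequence},\qquad \mathbb P\big(G_\tau(\Xi)\ge LF_0\,\tau\big)>\delta .$$
The critical correlation time $\tau_\delta$ is the supremum of the exploitable scales, or $1$ if there are none.

Since $G_\tau\le Tn\sigma^2$, the supremum is finite. By Lemma A.1(ii), every scale below an exploitable one is exploitable.

For a deterministic order, the gain is linear and the constraints are convex in the Gram matrix of the $nT$ vectors $\Xi_t(i)$. Exploitability is then a semidefinite program of polynomial size.

### 4.2 Comparison to sequence correlation

The bound of Koloskova et al. (2024) is $\mathcal O(F_0/(\gamma T)+L^2\gamma^2\sigma_\tau^2)$. Their sequence correlation $\sigma^2_\tau$ is the largest conditional second moment of a partial sum of the noise within a window. The worst point and the worst history are chosen anew for each window. Definition 4.3 instead sums over time and charges for changing the noise. The difference can be polynomial in $n$.

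**Example 4.4.** Take $n$ even, $n^2$-fold reshuffling and $T\ge n^3$. Let $f_i(x)=\frac L2x^2\pm\sigma x$, with each sign used by half of the indices. With positive probability, the first half of a round uses up all the plus signs. Hence $\sigma_\tau^2\ge\tau^2\sigma^2$ for $\tau\le n^3/4$.

When $LF_0/T=\sigma^2/n^3$, their bound is therefore $\Omega(\sigma^2)$ for every admissible stepsize. By Theorem 5.4(c), the tuned error is $\tilde{\mathcal O}(\sigma^2/n^{3/2})$ on the whole class.

### 4.3 Why movement is the right constraint

Informally, with $\gamma\approx1/(L\tau)$ the method is gradient descent perturbed by the moving average of the noise. Gradient descent alone accumulates $\sum_t\|\nabla f\|^2\lesssim LF_0\tau$. Its squared step lengths sum to $\mathcal O(\gamma F_0)$, so by smoothness the noise tables have movement $\mathcal O(LF_0/\tau)$. A scale is exploitable when noise with this much movement can outweigh the optimization error.

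## 5 Main theorem

**Theorem 5.1.** Fix any order, any $L,F_0,\sigma>0$ and any $\delta\in[0,1)$. Let
$$\mathsf R=LF_0\min\{1,\ \tau_\delta/T\}.$$

(a) There is a stepsize such that every problem in $\mathcal C(L,F_0,\sigma)$ satisfies
$$\mathbb P(\mathrm{Err}\le178\,\mathsf R)\ge1-\delta .$$
If $\tau_\delta\le T$, one can take $\gamma=1/(40L\tau_\delta)$.

(b) For every $\gamma>0$, some problem in $\mathcal C(L,F_0,\sigma)$ satisfies
$$\mathbb P(\mathrm{Err}\ge c\Lambda^{-5}\,\mathsf R)>\delta .$$

No mixing, stationarity or epoch structure is assumed. Part (b) follows from a statement that involves no probability.

**Theorem 5.2 (Realization).** Let $1\le\tau\le T$, and let $\Xi$ be a noise path with $K(\Xi)\le LF_0/\tau$ for every index sequence. For every $\gamma>0$ there is a problem in $\mathcal C(L,F_0,\sigma)$ such that, for every index sequence,
$$G_\tau(\Xi)\ge LF_0\tau\quad\Longrightarrow\quad\mathrm{Err}\ge c\Lambda^{-5}\,\frac{LF_0\tau}{T}.$$

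The upper bound also has a version in expectation.

**Proposition 5.3.** Suppose that every noise path satisfies $\mathbb EG_\tau\le T\nu+\tau^2\,\mathbb EK$. Then $\gamma=1/(20L\tau)$ gives $\mathbb E\,\mathrm{Err}\le89LF_0\tau/T+11\nu$.

For SGD, the vectors $\Xi_t(i_t)$ are martingale differences. So $\nu=\sigma^2/\tau$ works, which gives the classical rate. These three results are proved in Appendices A and B.

### 5.1 Implications for the best possible order

Now fix an order on infinite sequences. We say it has *complexity* $\mathsf N(\epsilon,\sigma)$ if the following holds. For all $L,F_0,\sigma,\epsilon>0$ and all $T\ge LF_0\,\mathsf N(\epsilon,\sigma)$, some stepsize gives $\mathbb E\,\mathrm{Err}\le\epsilon$ on all of $\mathcal C(L,F_0,\sigma)$.

For $A,B\ge1$, consider the complexities
$$A\Big(\frac1\epsilon+\frac{\sigma^2}{\epsilon^2}\Big)\tag{2}$$
and
$$\frac{B^2}\epsilon+\frac{B\sigma}{\epsilon^{3/2}}.\tag{3}$$
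The first says that the order never loses more than a factor $\mathcal O(A)$ to SGD. The second has the form of the RR guarantee, where $B=\mathcal O(\sqrt n)$.

**Theorem 5.4.** Let $\tilde\Omega$ hide powers of $\ln n$.

(a) If an order has complexity $B(1/\epsilon+\sigma/\epsilon^{3/2})$, then $B=\tilde\Omega(n)$.

(b) If an order has both complexities (2) and (3), then $B=\Omega(\sqrt n)$ and
$$AB=\tilde\Omega(n^{3/2}).$$

(c) The $m$-fold reshuffling order has both complexities (2) and (3), with
$$A=\mathcal O\big((1+n/\sqrt m)\ln^3(2mn)\big),\qquad B=\mathcal O(\sqrt{mn}).$$

Part (a) answers the question of Koloskova et al. negatively, for all orders at once. The factor $n$ can be moved from one term to the other, but it cannot be removed. As $m$ runs from $1$ to $n^2$, part (c) matches part (b) along the whole trade-off. The choice $m=n^2$ gives the last row of Table 1.

It matters here that one order serves all accuracies. A user who knows $\sigma^2/\epsilon$ can simply choose between SGD and RR.

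The reason for the trade-off is that an order can beat SGD only by correcting imbalances in how often the indices have been used. These corrections are predictable, and Theorem 5.2 converts predictability into error. The proofs are in Appendices C and D.

## 6 Conclusion

The critical correlation time reduces the worst-case analysis of any data order to a question about moving averages, at a logarithmic loss. Our results concern constant stepsizes and the average squared gradient norm. The hard problems depend on the stepsize, and their dimension may be exponential in $T$. Characterizations in bounded dimension, for stepsize schedules and for the best iterate remain open.

## A Proof of the main theorem

### A.1 Useful inequalities

**Lemma A.1.**

(i) $\|\mathcal A_\tau v\|_T\le\|v\|_{T-1}$.

(ii) $\|\mathcal A_\tau v\|_T$ is non-increasing in $\tau$.

(iii) If $g\ge0$ is $\lambda$-smooth, then $\|\nabla g\|^2\le2\lambda g$.

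(iv) For $f_i(x)=\frac L2x^2$ and $f(x_0)=F_0$, we have $\|\nabla f(x_t)\|^2=2LF_0(1-\gamma L)^{2t}$.

*Proof.* The map $\mathcal A_\tau$ is a strictly causal convolution with nonnegative weights of sum one, which gives (i). For $1\le\tau'\le\tau$,
$$\mathcal A_\tau v=\frac{\tau'}\tau\,\mathcal A_{\tau'}v+\Big(1-\frac{\tau'}\tau\Big)\mathcal A_\tau\mathcal A_{\tau'}v,$$
because both sides obey the same recursion. Now (ii) follows from (i). For (iii), take one gradient step of size $1/\lambda$. Part (iv) is a direct computation. ∎

### A.2 Main lemma

**Lemma A.2.** Let $\tau\ge1$ and $\gamma=1/(20L\tau)$. For every problem in $\mathcal C(L,F_0,\sigma)$ there is a noise path $\Xi$ with the following property. With $y=\mathcal A_\tau(\Xi_t(i_t))_t$, for every index sequence and every $t<T$,
$$T\cdot\mathrm{Err}\le80LF_0\tau+9\|y\|_T^2,\tag{4}$$
$$\tau^2\sum_{s=1}^t|\Xi_s-\Xi_{s-1}|_\infty^2\le0.8\,LF_0\tau+0.16\,\|y\|_t^2.\tag{5}$$

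*Proof.* Define recursively $\tilde x_t=x_t+\gamma\tau y_t$ and $\Xi_t(i)=\nabla f_i(\tilde x_t)-\nabla f(\tilde x_t)$. This is a noise path, and
$$\tilde x_{t+1}=\tilde x_t-\gamma\big(\nabla f(\tilde x_t)+e_t\big),\qquad e_t=y_t+\nabla f_{i_t}(x_t)-\nabla f_{i_t}(\tilde x_t).$$
Since $L\|x_t-\tilde x_t\|=\|y_t\|/20$, we have $\|e_t\|\le2\|y_t\|$. Smoothness and $\gamma\le1/L$ give
$$f(\tilde x_{t+1})\le f(\tilde x_t)-\frac\gamma2\|\nabla f(\tilde x_t)\|^2+\frac\gamma2\|e_t\|^2 .$$
Summing,
$$\sum_{s<t}\|\nabla f(\tilde x_s)\|^2\le40LF_0\tau+4\|y\|_t^2\qquad(t\le T).$$
Inequality (4) now follows from $\|\nabla f(x_s)\|^2\le2\|\nabla f(\tilde x_s)\|^2+\|y_s\|^2/200$. Inequality (5) follows from
$$|\Xi_{s+1}-\Xi_s|_\infty^2\le4L^2\|\tilde x_{s+1}-\tilde x_s\|^2\le\frac{\|\nabla f(\tilde x_s)\|^2+4\|y_s\|^2}{50\,\tau^2}.\qquad∎$$

### A.3 Proof of Theorem 5.1 and Proposition 5.3

**Upper bound.** Suppose $\tau_\delta\le T$. Apply Lemma A.2 with $\tau=2\tau_\delta$, which is not exploitable. Let $t_*$ be the first $t<T$ with $\|y\|_{t+1}^2\ge LF_0\tau$, or $\infty$ if there is none.

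The stopped sequence $\Xi_{\min\{t,t_*\}}$ is a noise path. By (5), its movement is always at most $LF_0/\tau$. Its gain is at least $LF_0\tau$ whenever $t_*<\infty$. Hence $\mathbb P(t_*<\infty)\le\delta$. When $t_*=\infty$, (4) gives $\mathrm{Err}\le89LF_0\tau/T=178\,\mathsf R$.

Suppose $\tau_\delta>T$. We have $\|\nabla f(x_0)\|^2\le2LF_0$ and
$$\|\nabla f(x_{t+1})\|\le(1+\gamma L)\|\nabla f(x_t)\|+\gamma L\sqrt n\,\sigma .$$
So a small enough $\gamma$ gives $\mathrm{Err}\le3LF_0$ on the whole class.

**Lower bound.** If $\tau_\delta=1$, use Lemma A.1(iv) at $t=0$. Otherwise $\min\{T,\max\{1,\tau_\delta/2\}\}$ is exploitable, and Theorem 5.2 applies.

**Expectation.** The hypothesis of Proposition 5.3 and (5) give $0.84\,\mathbb EG_\tau\le T\nu+0.8LF_0\tau$. Substitute this into (4). ∎

## B Proof of Theorem 5.2

We split the noise path into pieces that are known in advance. Each piece gets its own coordinates, including a clock that switches it on and off. The noise can disturb the clock, but only by creating large gradients, and in that case we try again with a faster clock. Finally, we write the whole mechanism as one finite sum.

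### B.1 Normalization

Replacing $f_i(x)$ by $f_i(\gamma x)/\gamma$ turns the stepsize into $1$ and preserves $LF_0$, $\sigma$ and $\mathrm{Err}$. Replacing $f_i(x)$ by $a^2f_i(x/a)$ preserves $L$ and $\gamma$, and multiplies $F_0$, $\sigma^2$ and $\mathrm{Err}$ by $a^2$. In both cases $x_0$ is rescaled accordingly. So assume $\gamma=1$ and $LF_0=1$.

The quadratic of Lemma A.1(iv) has $T\cdot\mathrm{Err}\ge2T$ if $L\ge2$, and $T\cdot\mathrm{Err}\ge c\min\{T,1/L\}$ otherwise. This proves the theorem unless
$$C_0\Lambda^2/\tau\le L\le2,$$
which we now assume. We also assume $Tn\sigma^2\ge1$, since otherwise $G_\tau<1$ and there is nothing to prove.

Put $\mu=c_0L$ and $\eta=1/(nT)$. We first choose the absolute constant $c_0$ small, and then $C_0$ large. In particular, $1/T\le1/\tau\le\mu\le1/2$. The constants in the smoothness estimates below do not depend on $c_0$ or $C_0$.

By the second rescaling, it suffices to build a problem with $L$-smooth components, gap $\mathcal O(\Lambda^4/\mu)$ and variance $\mathcal O(\Lambda^4\sigma^2)$, such that
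$$G_\tau(\Xi)\ge\tau\quad\Longrightarrow\quad\sum_{t<T}\|\nabla f(x_t)\|^2\ge c\tau/\Lambda.\tag{6}$$

### B.2 Splitting the noise path

Extend $\Xi$ by constants to $t<0$ and $t\ge T$. For a power of two $H$, define
$$w^{H,k}_t=\max\{0,\,1-|t/H-k|\},\qquad\Xi^H_t=\sum_{k\ge0}w_t^{H,k}\,\Xi_{(k-2)H}.$$
The table $\Xi_t^H$ is a convex combination of tables $\Xi_s$ with $t-3H<s\le t$. By Cauchy–Schwarz,
$$\sum_{t<T}|\Xi_t-\Xi^H_t|_\infty^2\le9H^2/\tau .$$
This is at most $\tau/4$ for the power of two $H_0\in(\tau/12,\tau/6]$. For $H\ge T$, we have $\Xi^H_t=\Xi_0$ on $[0,T)$.

The difference of two consecutive scales is linear between multiples of $H$. Therefore $\Xi^H_t-\Xi_t^{2H}=\sum_kw^{H,k}_tW_{H,k}$, where
$$W_{H,k}=\begin{cases}\Xi_{(k-2)H}-\Xi_{(k-4)H},&k\text{ even},\\ \Xi_{(k-2)H}-\frac12\big(\Xi_{(k-3)H}+\Xi_{(k-5)H}\big),&k\text{ odd}.\end{cases}$$
The table $W_{H,k}$ is known at time $(k-2)H$ and vanishes for $k\le2$. Moreover,
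$$|W_{H,k}|_2\le2\sigma,\qquad\sum_k|W_{H,k}|_\infty^2\le9H/\tau.\tag{7}$$

Fix $H\in[H_0,T)$ and a residue class modulo $5$. The indices $k\ge3$ of this class with $(k-1)H<T$ are called *tasks*. The sequence $\sum_{\text{tasks }k}w_t^{H,k}W_{H,k}$ is called a *track*.

There are $\mathcal O(\Lambda)$ tracks, and on $[0,T)$ they sum to $\Xi^{H_0}-\Xi_0$. The function $\sqrt{G_\tau}$ is a seminorm. So Lemma A.1(i), (ii) and Cauchy–Schwarz give
$$G_\tau(\Xi)\ge\tau\quad\Longrightarrow\quad G_{1/\mu}(\Xi_0)+\sum_{\text{tracks}}G_{1/\mu}(\text{track})\ge c\tau/\Lambda,\tag{8}$$
where $\Xi_0$ also denotes the constant path.

From now on we fix one track and write $w^k,W_k$ for $w^{H,k},W_{H,k}$.

### B.3 Switching a table on and off

Let $\bar\ell=\lceil\log_2T\rceil$ and $S=\lfloor H/(\bar\ell+1)\rfloor$. We can make $\mu S/\Lambda$ as large as we need by the choice of $C_0$. For each *level* $\ell\in\{0,\dots,\bar\ell\}$, set
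$$\alpha_\ell^2=9\cdot2^{-\ell}H/\tau,\qquad r^2=\alpha_\ell^2\,\tau/\mu,\qquad\kappa=16r/S,\qquad R=4r+3H\kappa .$$
Then $\alpha_\ell\le\mu r$, $\kappa\le\mu r$ and $\eta^3\le r\le3T$.

Define a nonnegative $\mu$-smooth function $V$ by $V(0)=0$ and
$$V'(o)=\max\big\{0,\ \min\{\mu o,\ \kappa,\ \mu(R+3r-o)\}\big\}.$$
Thus $V'=\kappa$ on $[r,R+2r]$. Choose smooth $\beta,\omega:\mathbb R\to[0,1]$, with $j$-th derivatives $\mathcal O(r^{-j})$ for $j=1,2$, such that:

- $\beta=1$ on $[3r,R]$, and $\beta=0$ outside $(2r,R+r)$;
- $\omega=1$ on $[2r,R+r]$, and $\omega=0$ outside $(r,R+2r)$.

Let $W$ be a table with $|W|_\infty\le\alpha_\ell$. A *pulse* with table $W$, launched at time $t_0$, is the following sequence $(o_t,z_t)$. It is zero up to time $t_0$ and equals $(\eta^3,0)$ at time $t_0+1$. Afterwards,
$$z_{t+1}=(1-\mu)z_t-\beta(o_t)W(i_t),\qquad o_{t+1}=o_t+V'(o_t)-b_t,\tag{9}$$
where $b_t=\beta'(o_t)\langle W(i_t),z_t\rangle$ is the disturbance of the clock $o_t$.

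The pulse is *finished* once $o_t\ge R+2r$. Its *energy* on a time interval $I$ is $\sum_{t\in I}\|\mu z_t\|^2$. It has three properties.

**(P1) Each of the conditions $o_t\ge r$, $o_t\ge3r$ and $o_t\ge R+2r$ is permanent. The first holds by time $t_0+S/2$.**

By induction, $\|z_t\|\le\alpha_\ell/\mu\le r$. So $|b_t|\le C\mu r\le r/2$, and each step of the clock has length at most $r$. The clock can decrease only from $(2r,3r)\cup(R,R+r)$, which proves permanence.

While $0<o_t<r$, each step multiplies $o_t$ by $1+\mu$ or adds $\kappa$. So the clock reaches $r$ within $3+\frac2\mu\ln(r/\eta^3)+S/16\le S/2$ steps.

**(P2) If $o_{t_0+S}\ge3r$, then $\beta(o_t)=1$ for $t_0+S\le t\le t_0+3H$.**

The clock enters $[3r,R]$ at a point at most $4r$. Within this interval it moves at speed exactly $\kappa$.

**(P3) If $|I|\ge S$ and $\sum_{t\in I}|b_t|\ge|I|\kappa/16$, then the energy on $I$ is at least $c\,2^{-\ell}\tau$.**

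We have $|b_t|\le C\alpha_\ell\|z_t\|/r=C\|\mu z_t\|/\sqrt{\mu\tau}$. By Cauchy–Schwarz, the energy is at least
$$c\mu\tau|I|\kappa^2\ \ge\ c\mu\tau r^2/S\ \ge\ c\,2^{-\ell}\tau .$$

### B.4 Scheduling the pulses

Task $k$ begins at the largest level $\ell\le\bar\ell$ with $|W_k|_\infty\le\alpha_\ell$, which exists by (7). At most $2^{\ell+1}$ tasks begin at level $\ell$. For $\ell<\bar\ell$ this follows from (7). For $\ell=\bar\ell$ it holds because there are at most $T$ tasks.

The task makes *attempts* at the times $t_0=(k-2)H+jS$, for $j=0,1,\dots$, as follows.

- If its current level has an unfinished pulse, the attempt fails.
- Otherwise, it launches a pulse with table $W_k$ at this level. The attempt succeeds if $o_{t_0+S}\ge3r$, and fails otherwise.
- After a success, the task makes no more attempts. After a failure at level $\ell\ge1$, its next attempt is at level $\ell-1$.

All attempts of task $k$ end by time $(k-1)H<T$. The schedule *aborts*, and makes no further launches, if an attempt fails at level $0$ or if some level $\ell$ is about to exceed $2^{\ell+2}$ attempts. Each launch at time $t$, and its table, is determined by the history at time $t$.

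**Lemma B.1.** Let $Q$ be the total energy on $[0,T)$ of the pulses of the track. For every index sequence,
$$Q\ge c\min\{\tau,\ G_{1/\mu}(\text{track})\}.$$

*Proof.* We claim that a failure of task $k$ at level $\ell$ implies energy at least $c2^{-\ell}\tau$, at that level, during $[(k-6)H,(k-1)H)$. There are two cases.

- *A pulse was launched and did not reach $3r$.* By (P1), it spent at least $S/2$ of its $S$ steps in $[r,3r)$, where $V'$ contributed at least $8r$. So $\sum|b_t|\ge6r\ge S\kappa/16$, and (P3) applies.
- *An unfinished pulse was present.* It belongs to a task $k'\le k-5$. By (P1), it stayed in $[r,R+2r)$ from time $(k-6)H$ to time $(k-2)H$. Over these $4H$ steps, $\sum|b_t|\ge4H\kappa-(R+r)=H\kappa-5r\ge H\kappa/4$, and (P3) applies.

These time intervals are disjoint for different tasks. If the schedule aborts, then some level $\ell$ has had at least $2^\ell$ failures. Indeed, too many attempts at level $\ell-1$ require more than $2^{\ell}$ failures at level $\ell$. In this case $Q\ge c\tau$.

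Otherwise every task $k$ has a successful pulse. Write $g^k_t=\mu z_t$ for that pulse. By (P2),
$$g^k_{t+1}=(1-\mu)g_t^k-\mu W_k(i_t)\quad\text{whenever }w^k_t\ne0 .$$
Define
$$y=\mathcal A_{1/\mu}\Big(\sum_kw_t^kW_k(i_t)\Big)_t,\qquad v_t=\sum_kw_t^kg_t^k,\qquad e_t=\sum_k(w^k_{t+1}-w^k_t)g^k_{t+1}.$$
Then $y_0+v_0=0$ and $(y+v)_{t+1}=(1-\mu)(y+v)_t+e_t$. At each time, each of these sums has at most one nonzero term. Lemma A.1(i) and $\mu H\ge1$ give
$$\|y\|_T\le\|v\|_T+\frac1\mu\|e\|_{T-1}\le\Big(1+\frac1{\mu H}\Big)\sqrt Q\le2\sqrt Q.\qquad∎$$

### B.5 The finite sum

Fix a level $\ell$ of the track. Let $U$ be the finite set of histories at which the schedule launches a pulse at this level. For $u\in U$, let $W_u$ be the table of that pulse.

We use memory variables $p=(q,a_0,\dots,a_{T-1})$ and one pair $(o_u,z_u)$ for each $u\in U$. All variables start at zero. Put $\zeta_i=i-\frac{n+1}2$, and encode a history $u=(i_0,\dots,i_{t-1})$ by
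$$p(u)=(t\eta,\ \eta^2\zeta_{i_0},\dots,\eta^2\zeta_{i_{t-1}},\ 0,\dots,0).$$
The codes of distinct histories are at distance at least $\eta^2$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\phi(s)=\int_0^s\chi$ and $\Gamma=2^{\ell+2}\sup V$. The $i$-th component for this level is
$$M_i+\Theta-\Gamma\,\phi\Big(\frac1\Gamma\sum_{u}V(o_u)\Big)+\frac\mu2\sum_u\|z_u\|^2+h_i,\tag{10}$$
where
$$M_i=-\eta^2T\,\phi\Big(\frac q{\eta T}\Big)-\eta^3\zeta_i\sum_{t=0}^{T-1}\chi\big(8(q/\eta-t)^2\big)\sin(a_t/\eta),$$
$$\Theta=-\eta^5\sum_{u}\chi\big(8\|p-p(u)\|^2/\eta^4\big)\sin(o_u/\eta^2),$$
$$h_i=\chi\Big(\sum_u\omega(o_u)\Big)\sum_u\beta(o_u)\,\chi\big(\|z_u\|^2/r^2\big)\,\langle W_u(i),z_u\rangle .$$
The term $M_i$ records the history, $\Theta$ launches the pulses, and $h_i$ supplies their noise.

**The trajectory.** We show by induction that (1) keeps $p$ equal to the code of the current history and reproduces the scheduled pulses.

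At the code of a history $u$ of length $t$, the only nonzero partial derivatives of $M_i$ are $\partial_qM_i=-\eta$ and $\partial_{a_t}M_i=-\eta^2\zeta_i$. The gradient of $\Theta$ vanishes there, except that $\partial_{o_u}\Theta=-\eta^3$ if $u\in U$. So the memory is updated correctly, and pulses are launched at the right times.

The schedule launches at most $2^{\ell+2}$ pulses at this level, and at most one is unfinished at any time. Hence $\sum_uV(o_u)\le\Gamma$, $\sum_u\omega(o_u)\le1$ and $\|z_u\|\le r$ along the trajectory. The corresponding cutoffs have value $1$ and derivative $0$. Launched pulses therefore follow (9), and the others stay at zero.

**Smoothness and variance.** The following bounds hold at every point of the space.

- In each of $M_i$ and $\Theta$, the summands are nonzero on disjoint sets. The Hessians are thus $\mathcal O(1/T+n\eta)=\mathcal O(\mu)$. The part of $M_i$ that depends on $i$ has mean zero and gradient $\mathcal O(n\eta^2)=\mathcal O(\sigma)$.
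- The function $g=\sum_uV(o_u)$ is nonnegative and $\mu$-smooth. Where $\chi'(g/\Gamma)\ne0$, Lemma A.1(iii) gives $\|\nabla g\|^2\le4\mu\Gamma$. So the third term of (10) is $\mathcal O(\mu)$-smooth.
- Let $\Omega=\sum_u\omega(o_u)$. Where $\Omega\ge2$, the gradient and Hessian of $h_i$ vanish. Near a point with $\Omega<2$, at most one $u$ has $\beta(o_u)\neq0$. There $\|\nabla^2\Omega\|\le C/r^2$, and $\|\nabla\Omega\|\le C/r$ by Lemma A.1(iii). Hence
$$\|\nabla h_i\|\le C\|W_u(i)\|,\qquad\|\nabla^2h_i\|\le C\alpha_\ell/r\le C\mu,$$
with the same $u$ for all $i$. Also $\sum_ih_i=0$.

So (10) is $\mathcal O(\mu)$-smooth, and by (7) its variance is $\mathcal O(\sigma^2)$.

**The gap.** The mean of (10) over $i$ is zero at the origin and at least $-2\eta^2T-\eta^5-2\Gamma$ everywhere. Moreover,
$$\Gamma\le2^{\ell+2}\kappa(R+3r)\le C\,2^\ell Hr^2/S^2\le C\Lambda^2/\mu .$$

**Summing up.** Add the functions (10), on separate coordinates, for all $\mathcal O(\Lambda^2)$ pairs of a track and a level. Add one more block $\frac\mu2\|z\|^2+\langle\Xi_0(i),z\rangle$, started at zero.

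The resulting components are $\mathcal O(\mu)$-smooth, hence $L$-smooth for small $c_0$. The gap is $\mathcal O(\Lambda^4/\mu)$ and the variance is $\mathcal O(\Lambda^2\sigma^2)$.

Since $\nabla_{z_u}f=\mu z_u$, the sum $\sum_{t<T}\|\nabla f(x_t)\|^2$ is at least $G_{1/\mu}(\Xi_0)$ plus the energy of all pulses. Lemma B.1 and (8) now give (6). ∎

## C Proof of Theorem 5.4(a) and (b)

Take $L=\sigma=1$. We may assume $n\ge4$ and $B\le n^2$. In both parts, the order has complexity (3).

Let $d_t=e_{i_t}-\frac1n\mathbf 1\in\mathbb R^n$, where $e_i$ is the $i$-th basis vector. Let $D_t=\sum_{s<t}d_s$ be the vector of centered counts.

### C.1 The order must balance its counts

Let $C_1$ be a large absolute constant, and let $T_1\in[C_1B^2,2C_1B^2]$ be an even integer. Put $\epsilon=(8B/T_1)^2$ and $F_0=4\epsilon$. By (3), some stepsize $\gamma$ gives $\mathbb E\,\mathrm{Err}\le\epsilon$ at horizon $T_1$. Lemma A.1(iv) forces $\gamma>1/(4T_1)$.

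Apply this stepsize to $f_i(x)=\frac12\|x\|^2+\langle e_i-\frac1n\mathbf 1,x\rangle$ with $x_0=0$. Then $-D_t=x_t/\gamma+\sum_{s<t}x_s$, so $\|D\|_{T_1}\le5T_1\|x\|_{T_1}$. Therefore
$$\frac1{T_1}\sum_{t<T_1}\mathbb E\|D_t\|^2\le25T_1^2\epsilon=1600B^2 .$$
Hence some $T\in[T_1/2,T_1)$ satisfies
$$\mathbb E\|D_T\|^2\le c_1T,\qquad c_1=6400/C_1.\tag{11}$$
Counts are integers, so $\|D_T\|^2\ge T-T^2/n$. It follows that $T\ge n/2$, and thus $B=\Omega(\sqrt n)$.

We fix this $T$, for which $\Lambda=\mathcal O(\ln n)$. Set $d_t=0$ outside $[0,T)$, and let $\mathcal F_t$ be trivial for $t\le0$. For an integer interval $I$, put
$$D(I)=\sum_{t\in I}d_t,\qquad\pi(I)=\mathbb E\big\|\mathbb E[D(I)\mid\mathcal F_{\min I}]\big\|_1 .$$

### C.2 The order must be hard to predict

Let $\rho(h)=(B/h)^{1/2}$ in part (a), and $\rho(h)=(A/h)^{1/3}$ in part (b).

**Lemma C.1.** For every power of two $h\le2T$,
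$$\Pi(h):=\sum_{t\in\mathbb Z}\pi\big([t,t+h)\big)\le C\Lambda^5\,Th\,\rho(h).$$

*Proof.* Fix $h\le T$ and a residue class modulo $3h$. For $t$ in this class, let $I_t=[t+h,t+2h)$, and let $s_t\in\{\pm1\}^n$ be a sign vector of $\mathbb E[D(I_t)\mid\mathcal F_t]$. Put
$$X=\sum_t\langle s_t,D(I_t)\rangle\le2T .$$
We claim that $\mathbb EX\le C\Lambda^5T\rho$, where $\rho=\rho(h)$. This is clear if $\rho\ge1$, so assume $\rho<1$.

Define a scalar noise path as follows. On $[t,t+3h]$, use the table $i\mapsto\langle s_t,e_i-\frac1n\mathbf 1\rangle$ multiplied by a weight. The weight rises linearly from $0$ to $1$ in $h$ steps, stays at $1$ for $h$ steps, and falls linearly to $0$. The entries are at most $2$ in absolute value, and $K\le4T/h^2$.

For $\theta\in[\rho,1]$, set $\tau=\theta h\in[1,T]$ and $F_0=4T\theta/h$. Then $K\le F_0/\tau$. The moving average satisfies $|y_j|\le2$ and $\Xi_j(i_j)=y_j+\tau(y_{j+1}-y_j)$. At most $3T/h$ of the intervals $I_t$ meet $[0,T)$, so
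$$X\le\sqrt{TG_\tau}+12\theta T .$$
Thus $X\ge14\theta T$ implies $G_\tau\ge4\theta^2T=F_0\tau$. By Theorem 5.2, every stepsize has worst-case expected error at least
$$c\Lambda^{-5}\theta^2\,\mathbb P(X\ge14\theta T).$$

The assumed complexity bounds this error from above for some stepsize. In part (a), $BF_0/T=4\theta\rho^2\le4$, and the bound is $C(\theta\rho^2)^{2/3}$. In part (b), $AF_0/T=4\theta\rho^3\le4$, and the bound is $C(\theta\rho^3)^{1/2}\le C(\theta\rho^2)^{2/3}$. In both cases,
$$\mathbb P(X\ge14\theta T)\le C\Lambda^5(\rho/\theta)^{4/3}.$$
Integrating over $\theta$ proves the claim.

We have $\mathbb EX=\sum_t\mathbb E\|\mathbb E[D(I_t)\mid\mathcal F_t]\|_1$. Summing over the $3h$ residue classes gives
$$\Pi(2h)\le\Pi(h)+C\Lambda^5Th\rho(h).$$
Since $\Pi(1)\le2T$ and $h\rho(h)$ grows geometrically along powers of two, the lemma follows. ∎

### C.3 The two requirements conflict

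We use Theorem 3.1 of Burkholder (1973). A real martingale $M_0,\dots,M_k$ with increments $\Delta_j$ satisfies
$$\lambda\,\mathbb P\Big(\big(\textstyle\sum_j\Delta_j^2\big)^{1/2}>\lambda\Big)\le3\,\mathbb E|M_k|\qquad\text{for all }\lambda>0 .$$
Integration gives $\mathbb E(\sum_j\Delta_j^2)^{1/4}\le C(\mathbb E|M_k|)^{1/2}$.

For a random vector $Y\in\mathbb R^n$, let $\Phi(Y)=\sum_i\mathbb E|Y_i|^{1/2}$. This functional is subadditive. For an $\mathbb R^n$-valued martingale, Hölder's inequality in $j$ and Cauchy–Schwarz in $i$ give
$$\sum_{j=1}^k\Phi(\Delta_j)\le Ck^{3/4}\big(n\,\mathbb E\|M_k\|_1\big)^{1/2}.\tag{12}$$

Let $h_0\in(n/8,n/4]$ and $h_1\in[T,2T)$ be powers of two. Shift the dyadic grid by a uniform offset in $\{0,\dots,h_1-1\}$, and let $\mathcal D_h$ be its intervals of length $h$. The mean of $\sum_{I\in\mathcal D_h}\pi(I)$ over the offset is $\Pi(h)/h$. By Markov's inequality and a union bound, we can fix an offset such that
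$$\sum_{I\in\mathcal D_h}\pi(I)\le C\Lambda^6T\rho(h)\qquad\text{for all powers of two }h\in[h_0,h_1].\tag{13}$$

Call $J\in\mathcal D_{h_0}$ a *block* if $J\subset[0,T)$. Since $T\ge2h_0$, there are $\Theta(T/n)$ blocks. Each coordinate of $D(J)$ is an integer minus $h_0/n$, so it has absolute value at least $1/8$. Hence
$$\sum_J\Phi(D(J))\ge cT.\tag{14}$$

Write $\Delta_JY=\mathbb E[Y\mid\mathcal F_{\min J+h_0}]-\mathbb E[Y\mid\mathcal F_{\min J}]$. The times between $J$ and $T$ are covered by a family $\mathcal I(J)$ of disjoint intervals. It has at most one member in each $\mathcal D_h$, for $h_0\le h\le h_1$, namely the successor of the interval of $\mathcal D_h$ that contains $J$. Therefore
$$D(J)=\Delta_JD_T+\mathbb E[D(J)\mid\mathcal F_{\min J}]-\sum_{I\in\mathcal I(J)}\Delta_JD(I).\tag{15}$$
We apply $\Phi$ to each term and sum over the blocks.

*First term.* By (11), $\mathbb E\|D_T\|_1\le\sqrt{c_1nT}$. By (12), this term contributes at most
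$$C(T/n)^{3/4}\big(n\sqrt{c_1nT}\big)^{1/2}=Cc_1^{1/4}T .$$

*Third term.* A fixed $I\in\mathcal D_h$ is used only by the $h/h_0$ intervals of $\mathcal D_{h_0}$ that precede it. The vectors $\Delta_JD(I)$ are increments of a martingale that ends at $\mathbb E[D(I)\mid\mathcal F_{\min I}]$. By (12), $I$ contributes at most $C(h/n)^{3/4}(n\pi(I))^{1/2}$.

Only $\mathcal O(T/h)$ intervals of $\mathcal D_h$ meet $[0,T)$. By Cauchy–Schwarz and (13), together they contribute at most
$$C\Lambda^3T\big(h\rho(h)^2/n\big)^{1/4}.$$

*Second term.* It contributes at most $\sum_J(n\pi(J))^{1/2}$, which obeys the last bound with $h=h_0$.

Choose $C_1$ so large that the first term contributes at most half of the bound in (14). There are $\mathcal O(\Lambda)$ values of $h$, so some $h<2T$ satisfies
$$h\rho(h)^2\ge cn/\Lambda^{16}.$$
In part (a), the left side equals $B$. In part (b), it equals $A^{2/3}h^{1/3}\le C(AB)^{2/3}$, because $T\le2C_1B^2$. Both claims follow. ∎

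## D Proof of Theorem 5.4(c)

Let $N=mn$ and $\lambda=\ln(2N)$.

**Lemma D.1.** For $m$-fold reshuffling, the hypothesis of Proposition 5.3 holds with

1. $\nu=C\lambda^2\sigma^2(1/\tau+1/m)$, for all $\tau\ge1$;
2. $\nu=C\lambda^2\sigma^2(1/\tau+1/N)$, for $\tau\ge C\lambda\sqrt{nN}$;
3. $\nu=8N\sigma^2/\tau^2$, for $\tau\ge2N$.

*Proof.* Let $\Xi$ be a noise path, and let $\bar\Xi_t$ be its value at the start of the round containing $t$. By Cauchy–Schwarz,
$$|\Xi_t-\bar\Xi_t|_\infty^2\le N\cdot(\text{movement of }\Xi\text{ within that round}).\tag{16}$$

*Claim 3.* The sums $Z_t=\sum_{s<t}\bar\Xi_s(i_s)$ vanish at the end of each round. Sampling without replacement gives $\mathbb E\|Z_t\|^2\le N\sigma^2$. The moving average of $(\bar\Xi_t(i_t))_t$ equals $(Z-\mathcal A_\tau Z)/\tau$. By Lemma A.1(i) and (16),
$$\mathbb EG_\tau(\Xi)\le8TN\sigma^2/\tau^2+2N^2\,\mathbb EK .$$

*Claims 1 and 2.* Let $\ell_t\in[N]$ be the number of unused entries of the round before step $t$. Since $1/\ell_t$ increases within each round, $\sum_{t<T}1/\ell_t\le C\lambda T/N$ for every $T$.

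Let $p_t$ be the law of $i_t$ given $\mathcal F_t$. The count $\ell_tp_t(i)$ is hypergeometric with mean $\ell_t/n$. By Theorem 4 of Hoeffding (1963), its moment generating function is at most that of the corresponding binomial variable. So Bernstein's inequality applies, and with probability at least $1-N^{-2}$, all $i$ satisfy
$$\Big(p_t(i)-\frac1n\Big)^2\le\frac{C\lambda}{\ell_t}\Big(\frac1n+\Big|p_t(i)-\frac1n\Big|\Big).$$
On this $\mathcal F_t$-measurable event,
$$n\max_ip_t(i)\le2+\frac{C\lambda n}{\ell_t},\qquad n\sum_i\Big(p_t(i)-\frac1n\Big)^2\le\frac{C\lambda n}{\ell_t}.\tag{17}$$
Off this event we use $|\Xi_t|_\infty^2\le n\sigma^2$, which adds at most $\sigma^2/N$ per step to the second moments below.

Split $\Xi_t(i_t)$ into its conditional mean $b_t=\sum_i(p_t(i)-\frac1n)\Xi_t(i)$ and a martingale difference. The squared weights of $\mathcal A_\tau$ sum to at most $1/\tau$. By the first bound in (17), the martingale part has expected gain at most
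$$\frac1\tau\sum_{t<T}\mathbb E\|\Xi_t(i_t)\|^2\le C\lambda^2T\sigma^2/\tau .$$

The gain of the conditional means is at most $\|b\|_T^2$. The second bound in (17) and Cauchy–Schwarz give $\mathbb E\|b\|_T^2\le C\lambda^2T\sigma^2/m$. This proves Claim 1.

For Claim 2, write $\Xi_t=\bar\Xi_t+(\Xi_t-\bar\Xi_t)$ inside $b_t$. The first part gives the mean of $\ell_t$ centered vectors sampled without replacement, with second moment at most $\sigma^2/\ell_t$. Bounding the second part by (16) and (17), we get
$$\mathbb E\|b\|_T^2\le C\lambda T\sigma^2/N+C\lambda^2nN\,\mathbb EK.\qquad∎$$

By Proposition 5.3, any scale $\tau$ with $\nu\le\epsilon/22$ yields complexity $178\tau/\epsilon$. Claim 3 allows
$$\tau=2N+C\sqrt{N\sigma^2/\epsilon}.$$
This gives (3) with $B=\mathcal O(\sqrt N)$.

For (2), put $q=C'\lambda^2\sigma^2/\epsilon$ with a large absolute constant $C'$.

- If $q\le m$, use Claim 1 with $\tau=1+q$.
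- If $m<q\le N$, use Claim 2 with $\tau=q+C\lambda n\sqrt m\le q\,(1+C\lambda n/\sqrt m)$.
- If $q>N$, the scale given by Claim 3 is $\mathcal O(q)$.

In every case $\tau\le C\lambda^3(1+n/\sqrt m)(1+\sigma^2/\epsilon)$, which proves (2) with the stated $A$. ∎
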